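\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{{\sf N}}
\newcommand{\sT}{{\sf T}}
\newcommand{\sa}{{\sf a}}
\newcommand{\x}{\bm{x}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\de}{{\rm d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Retraining Is Bayes Optimal:\\ Learning from Noisy Labels with Fixed Features}}
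\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Retraining on a combination of noisy labels and a model's own predictions has been optimized within a family of message passing iterations on Gaussian features. We prove that, in a binary generalized linear model with a Gaussian prior, retraining is asymptotically optimal among \emph{all} learning algorithms, and that the features need not be random. The feature matrix can be any deterministic matrix of bounded operator norm for which single samples have little influence on the ridge predictions at other samples. The result holds for every sigmoidal link and every positive level of label noise, which may vary across samples. The posterior in this model need not be log-concave. Even so, in the large-sample limit, $O(\log(1/\delta))$ rounds of weighted ridge regression recover its marginals to average accuracy $\delta$. We obtain exact formulas for the Bayes error and the mutual information, which apply to deep network features and to incoherent tight frames. The proof rests on a state evolution that uses no randomness in the design, and on an inequality for sigmoidal links that makes this state evolution a contraction.
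\end{abstract}

\section{Introduction}

A classifier trained on noisy labels often improves when it is trained again on targets that mix those labels with its own predictions. Javanmard, Das, Epasto and Mirrokni \cite{JDEM} found the best mixing rule, or \emph{aggregator}, for a family of approximate message passing (AMP) iterations on isotropic Gaussian features. Their result leaves room for a better algorithm outside that family. Label flips generally destroy log-concavity, and in other non-log-concave problems AMP stops short of the Bayes error \cite{BKMMZ}. It also does not cover the structured features, such as those of a pretrained network, on which retraining is used. This leads to the following question:
\begin{center}
``\textit{Given the features we actually have, can any algorithm do better than retraining?}''
\end{center}
We show that the answer is no for the generalized linear model (GLM) with a sigmoidal link, under deterministic conditions on the Gram matrix of the features.

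In our setting, $\x_1,\dots,\x_n\in\R^d$ are fixed and $d$ is arbitrary. The parameter $\bbeta$ is Gaussian, the true labels satisfy $\prob(y_i=1\mid\bbeta)=h_i(\x_i^\sT\bbeta)$, and the given label $\hy_i$ is $y_i$ flipped with probability $p_i$. Each round of retraining aggregates $\hy_i$ with the current leave-one-out prediction at $\x_i$ and fits a weighted ridge regression to the result. Our \textbf{main contributions} are as follows.

\medskip\noindent
\textbf{(a)} We prove that retraining \emph{computes the posterior marginals}, and hence attains the Bayes error (Theorem~\ref{thm:main}). The comparison is with every algorithm, whatever its running time. We also determine the Bayes error and the mutual information. To our knowledge, these were not previously known for noisy labels on deterministic designs such as Hadamard frames, or for general deep network features.

\medskip\noindent
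\textbf{(b)} We show that the state evolution has \emph{exactly one fixed point} and converges to it geometrically, for all sigmoidal links, noise levels and Gram matrices of bounded norm (Proposition~\ref{pro:fixed}). This is why no statistical--computational gap appears.

\medskip\noindent
\textbf{(c)} We establish a \emph{state evolution without a random matrix} (Theorem~\ref{thm:SE}). It has one state variable per sample, so the samples may differ in leverage, link and noise rate.

\section{Related Work}

\noindent(\textit{i}) \textbf{Retraining.} Retraining on predicted hard labels is analyzed in \cite{Das}, and repeated self-distillation in \cite{TTS}. The closest work is \cite{JDEM}. It treats Gaussian mixtures and GLMs with Gaussian features, and in each round it maximizes the accuracy of the next AMP iterate. The score $g_i$ in \eqref{eq:g} is its optimal GLM aggregator, up to a change of variables.

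\medskip\noindent(\textit{ii}) \textbf{Bayes optimal errors.} The learning curve of the noisy perceptron was computed by statistical physics methods in \cite{OH}, and a formula for rotationally invariant designs was proposed in \cite{Kab}. Proofs are available for GLMs whose designs have independent entries \cite{BKMMZ}, for Gaussian priors and designs with a Gaussian factor \cite{MLKZ}, and for rotationally invariant linear regression at high temperature \cite{LFSW}. These proofs average over the design. Whether an efficient algorithm attains the resulting formula is a separate question, usually examined numerically. For nonlinear features, substituting Gaussian features with the same covariance can give the wrong error \cite{WHLFM}.

\medskip\noindent(\textit{iii}) \textbf{Message passing.} Our iteration is expectation propagation \cite{OW00,Minka} with the site precisions replaced by deterministic values. With equal weights it is a form of generalized vector AMP \cite{SRF}, and it uses the divergence-free principle of \cite{MP}. The potential \eqref{eq:P} is an averaged form of the free energy in \cite{OW05}. Thus our contribution is the guarantee, and the form of the algorithm is classical. Earlier analyses of expectation propagation include the fixed-dimensional limit \cite{DB} and Gaussian designs with a variance profile \cite{XS}.

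Universality of AMP dynamics for structured and deterministic matrices is studied in \cite{DLS,DSL,WZF,GJKP}. The conditions of \cite{DLS,DSL} involve entrywise bounds of order $n^{-1/2+\epsilon}$ and nearly constant diagonals, and we need neither. Those works describe algorithms and estimators, and do not identify the posterior. We pass from an algorithm to the posterior by the area argument of \cite{DM,DAM}.

\subsection*{Notation:}
We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $W_2$ for the quadratic Wasserstein distance. Throughout, $G\sim\N(0,1)$ has density $\phi$ and distribution function $\Phi$. We set $f_V(\omega)=\E f(\omega+\sqrt V G)$. Entropy and mutual information are denoted by $H$ and $I$. Constants $C$ may change from line to line and never depend on $n$.

\section{Generalized Linear Model (GLM) with Fixed Features}

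\noindent{\bf Data model.} Let $\x_1,\dots,\x_n\in\R^d$ be deterministic unit vectors, with Gram matrix $K_{ij}=\x_i^\sT\x_j$. Let $\bbeta\sim\N(0,I_d)$ and $z_i=\x_i^\sT\bbeta$. Given $\bbeta$, the pairs $(y_i,\hy_i)\in\{\pm1\}^2$ are independent, with
\[
\prob(y_i=1\mid\bbeta)=h_i(z_i),\qquad \prob(\hy_i=-y_i\mid y_i,\bbeta)=p_i .
\]
The learner knows the features, the links $h_i$ and the rates $p_i$, and observes $\hy=(\hy_i)_{i\le n}$. We write
\[
m_i(z)=\E[\hy_i\mid z_i=z]=(1-2p_i)(2h_i(z)-1).
\]
A sample with $p_i=\frac12$ is unlabeled, and this is how \emph{test points} enter the model. The normalizations cost nothing, since a prior covariance can be absorbed into the features and the norm of $\x_i$ into $h_i$. Only $K$ matters, so the model includes Gaussian process classification with nonlinear kernels.

A link $h:\R\to[0,1]$ is \emph{sigmoidal} if it is non-decreasing, satisfies $h(-z)=1-h(z)$, and is concave on $(0,\infty)$. The sign, logistic and probit links are sigmoidal at every scale.

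\subsection{Retraining Framework Based on Leave-One-Out Predictions}

The aggregator comes from a \emph{scalar model}. For $V\in(0,1]$, let $\Omega\sim\N(0,1-V)$ be independent of $G$, put $Z=\Omega+\sqrt V G$, and generate $(Y,\hY)$ from $Z$ using $h_i$ and $p_i$. Here $\Omega$ represents a prediction of $Z$ with error variance $V$. Define
\begin{equation}\label{eq:g}
g_i(\omega,\hy;V)=\frac{\hy\, m_{i,V}'(\omega)}{1+\hy\, m_{i,V}(\omega)},\qquad F_i(V)=\E\big[g_i(\Omega,\hY;V)^2\big].
\end{equation}
For weights $a\in[0,\infty)^n$ and $A=\diag(a)$, define
\[
S(a)=K(I+AK)^{-1},\qquad V_i(a)=\frac{S_{ii}(a)}{1-a_iS_{ii}(a)} .
\]
Starting from $\omega_i^0=0$ and $V_i^0=1$, we iterate for $t\ge0$:
\begin{align}
r_i^t&=\omega_i^t+\frac{g_i(\omega_i^t,\hy_i;V_i^t)}{F_i(V_i^t)},\qquad a_i^t=\frac{F_i(V_i^t)}{1-V_i^tF_i(V_i^t)} &&\text{(aggregation)},\label{eq:agg}\\
\bbeta^{t+1}&=\arg\min_{\bm\theta}\Big\{|\bm\theta|^2+\sum_i a_i^t\,(r_i^t-\x_i^\sT\bm\theta)^2\Big\} &&\text{(model update)},\label{eq:fit}\\
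\omega_i^{t+1}&=\frac{\sum_{j\ne i}S_{ij}(a^t)\,a_j^tr_j^t}{1-a_i^tS_{ii}(a^t)},\qquad V_i^{t+1}=V_i(a^t) &&\text{(soft prediction)}.\label{eq:loo}
\end{align}
If $m_i\equiv0$, we set $a_i^t=a_i^tr_i^t=0$. The number $\omega_i^{t+1}$ is the prediction at $\x_i$ of the regression \eqref{eq:fit} with its $i$th term deleted. In particular, test points do not affect the fit, and for them $\omega_i^{t}=\x_i^\sT\bbeta^{t}$.

After $t$ rounds, the estimated posterior law of $z_i$ and the estimated probability that $y_i=1$ are
\[
Q_i^t(\de z)\propto\big(1+\hy_im_i(z)\big)e^{-(z-\omega_i^t)^2/(2V_i^t)}\de z,\qquad
\pi_i^t=\frac{h_{i,V_i^t}(\omega_i^t)}{h_{i,V_i^t}(\omega_i^t)+\big(\frac{p_i}{1-p_i}\big)^{\hy_i}\big(1-h_{i,V_i^t}(\omega_i^t)\big)} .
\]
The predicted label is $y_i^t=\sign(2\pi_i^t-1)$, with ties broken arbitrarily. At a test point we may take $y_i^t=\sign(\x_i^\sT\bbeta^t)$.

\subsection{Analysis of the Retraining Process}

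We consider a sequence of problems with $n\to\infty$. The entry $S_{ij}(a)$ measures the influence of sample $j$ on the ridge prediction at sample $i$. We need these influences to be small, but only for weights of the kind that retraining produces. Call a sequence of weight vectors \emph{admissible} if it is obtained from $a=0$ by a fixed number of updates $a_i\leftarrow f(m_i,V_i(a))$, possibly none. Each update function $f\ge0$ must be independent of $n$, bounded, and Lipschitz in its second argument uniformly in the first.

\begin{assumption}\label{ass}
There are constants $p_0>0$ and $\kappa<\infty$ such that:
\begin{itemize}
\item Every $h_i$ is sigmoidal and every $p_i$ lies in $[p_0,\frac12]$.
\item $\|K\|\le\kappa$.
\item For every admissible sequence of weights, $\ \frac1n\sum_{i\ne j}S_{ij}(a)^4\to0$.
\end{itemize}
\end{assumption}

The last condition is of Lindeberg type. Since $\|S(a)\|\le\kappa$, it says exactly that $\max_{j\ne i}|S_{ij}(a)|\to0$ for all but $o(n)$ indices $i$. It asks for no rate and does not involve the labels. We verify it for several designs in Section~\ref{sec:examples}.

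\medskip\noindent{\bf State evolution.} The vectors $a^t$ and $V^t$ in \eqref{eq:agg} and \eqref{eq:loo} are deterministic. The next theorem (proved in Appendix~\ref{app:SE}) shows that they describe the iterates sample by sample.

\begin{theorem}\label{thm:SE}
Let $\nu_i^t$ be the law of $(Z,\Omega,\hY)$ in the scalar model of sample $i$ with $V=V_i^t$. Under Assumption~\ref{ass}, for every fixed $t\ge0$,
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nW_2\big({\rm Law}(z_i,\omega_i^t,\hy_i),\,\nu_i^t\big)^2=0 .
\]
\end{theorem}

The recursion for $V^t$ is $n$-dimensional. Its behavior is nevertheless simple, as the following proposition (proved in Appendix~\ref{app:fixed}) shows.

\begin{propo}\label{pro:fixed}
Under the first two conditions of Assumption~\ref{ass}, for every $n$ the recursion for $(a^t,V^t)$ has a unique fixed point $(a^*,V^*)$. Each $V_i^t$ is non-increasing in $t$, and
\[
\max_i|V_i^t-V_i^*|\le C\rho^t,
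\]
where $C$ and $\rho<1$ depend only on $(\kappa,p_0)$.
\end{propo}

\subsection{Optimality among All Learning Algorithms}

Let $P_i^*=\inf_f\prob(f(\hy)\ne y_i)$ be the Bayes error at sample $i$. The infimum is over all functions $f$, which may depend on the features, links and noise rates. Let $R_i(V)$ be the Bayes error for predicting $Y$ from $(\Omega,\hY)$ in the scalar model, and let $J_i(V)=I(Z;\hY\mid\Omega)$. Define
\begin{equation}\label{eq:P}
\cP(a,V)=\frac12\log\det(I+AK)+\sum_{i=1}^n\Big[J_i(V_i)-\frac12\log(1+a_iV_i)\Big].
\end{equation}
Our main result (proved in Appendix~\ref{app:main}) is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are constants $C$ and $\rho<1$, depending only on $(\kappa,p_0)$, such that the following statements hold for every $t\ge0$.

\smallskip\noindent
(i) Retraining computes the posterior marginals:
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E\sup_{c\in\R}\Big|\prob(z_i\le c\mid\hy)-Q_i^t\big((-\infty,c]\big)\Big|\le C\rho^t .
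\]
(ii) Retraining attains the Bayes error:
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\big(\prob(y_i^t\ne y_i)-P_i^*\big)\le C\rho^t .
\]
(iii) The Bayes errors and the mutual information satisfy
\[
\sum_{i=1}^n\big|P_i^*-R_i(V_i^*)\big|=o(n),\qquad I(\bbeta;\hy)=\cP(a^*,V^*)+o(n).
\]
\end{theorem}

\noindent{\bf Discussion.} Every term in (ii) is non-negative. Retraining is therefore optimal on any subset containing a positive fraction of the samples. This covers both prediction on a test set and correction of the training labels. At a test point with the sign link, $R_i(V)=\frac1\pi\arccos\sqrt{1-V}$.

The influence condition cannot simply be dropped. Suppose the features come in identical pairs, distinct pairs are orthogonal, and all samples have the sign link and flip rate $p<\frac12$. When the two labels of a pair agree, the posterior density jumps at $0$ by the factor $(\frac{1-p}{p})^2$. The density of $Q_i^t$ jumps by the factor $\frac{1-p}{p}$, and (i) fails.

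The shape of the link also matters. For the shifted link $h(z)=\mathbf 1(z>b)$ and $q=1-V$, the function $F(V)$ is within constant factors of $(1-q^2)^{-1/2}e^{-b^2/(1+q)}$. For large $b$, this gives the equation \eqref{eq:frame} below several solutions at suitable redundancies.

\section{Examples}\label{sec:examples}

The next proposition (proved in Appendix~\ref{app:examples}) gives one random and one deterministic class of designs.

\begin{propo}\label{pro:examples}
The last two conditions of Assumption~\ref{ass} hold in each of the following cases.

\smallskip\noindent
(i) Almost surely, if $\x_i=\tilde\x_i/|\tilde\x_i|$ and $\tilde\x_i=\varphi_i(\bm g_i)$ for independent standard Gaussian vectors $\bm g_i$. Here, for a constant $L$, each $\varphi_i$ is $L/\sqrt n$-Lipschitz, $|\E\tilde\x_i|\le L/\sqrt n$, and $1/L\le\E|\tilde\x_i|^2\le L$. The links and noise rates may depend arbitrarily on the features.

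\smallskip\noindent
(ii) If all $m_i$ are equal, $\|K\|$ is bounded, and for every fixed $k\ge1$,
\[
\frac1n\sum_{i,j}\Big((K^k)_{ij}-\frac{\tr K^k}{n}\mathbf 1(i=j)\Big)^4\to0 .
\]
\end{propo}

\noindent{\bf Linear probing.} Case (i) covers the centered, non-degenerate features of any network with bounded Lipschitz constant, applied to normalized Gaussian inputs of dimension proportional to $n$. The network may be pretrained on independent data, and different samples may pass through different networks.

\medskip\noindent{\bf Deterministic frames.} Case (ii) covers every unit-norm tight frame with bounded redundancy $n/d$ and coherence tending to zero, because then $K^2=(n/d)K$. An example is the union of the standard basis with a Hadamard or discrete cosine basis. Here all $V_i^*$ equal the unique solution of
\begin{equation}\label{eq:frame}
\frac{1-V}{V}=\Big(\frac nd-1\Big)\frac{F(V)}{1-VF(V)} .
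\end{equation}

\medskip\noindent{\bf Gaussian features.} In the GLM of \cite{JDEM}, scaled so that $\Var(Z)=1$, the optimal AMP recursion is $\eta_{t+1}^2=F(1/(1+\eta_t^2))/\alpha$ with $\alpha=\lim d/n$. By Lemma~\ref{lem:sigmoid}, $VF(V)/(1-V)$ is strictly increasing for non-constant sigmoidal links and $0<p<\frac12$. The recursion therefore has only one fixed point. The Bayes error formula of \cite{BKMMZ} for a Gaussian prior is evaluated at a fixed point of the same recursion, so the iteration of \cite{JDEM} also converges to the Bayes error.

\section{Conclusion}

For sigmoidal links and fixed features with small influences, a logarithmic number of retraining rounds predicts as well as any algorithm can. The guarantee needs no distributional model for the features.

Several limitations remain. Optimality is with respect to a Gaussian prior, and the links and noise rates are assumed known. We give no rate of convergence in $n$. The bound on $\|K\|$ excludes features with a strong common direction, including Gaussian mixtures with class means of constant norm. Such a direction acts as a shift of the link, so Proposition~\ref{pro:fixed} need not describe that case.

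{\small
\begin{thebibliography}{99}
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116, 2019.
\bibitem{Cha} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{Das} R.~Das et al. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206.
\bibitem{DB} G.~Dehaene, S.~Barthelm\'e. Expectation propagation in the large data limit. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{DAM} Y.~Deshpande, E.~Abbe, A.~Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference} 6, 2017.
\bibitem{DM} Y.~Deshpande, A.~Montanari. Information-theoretically optimal sparse PCA. \emph{ISIT}, 2014.
\bibitem{DLS} R.~Dudeja, Y.~M.~Lu, S.~Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.} 51, 2023.
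\bibitem{DSL} R.~Dudeja, S.~Sen, Y.~M.~Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{GJKP} N.~Gorini, C.~Jones, D.~Kunisky, L.~Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
\bibitem{GSV} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{JDEM} A.~Javanmard, R.~Das, A.~Epasto, V.~Mirrokni. Self-boost via optimal retraining: An analysis via approximate message passing. arXiv:2505.15195.
\bibitem{Kab} Y.~Kabashima. Inference from correlated patterns: a unified theory for perceptron learning and linear vector channels. \emph{J. Phys. Conf. Ser.} 95, 2008.
\bibitem{LFSW} Y.~Li, Z.~Fan, S.~Sen, Y.~Wu. Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature. \emph{IEEE Trans. Inf. Theory} 70, 2024.
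\bibitem{MP} J.~Ma, L.~Ping. Orthogonal AMP. \emph{IEEE Access} 5, 2017.
\bibitem{MLKZ} A.~Maillard, B.~Loureiro, F.~Krzakala, L.~Zdeborov\'a. Phase retrieval in high dimensions: Statistical and computational phase transitions. \emph{NeurIPS}, 2020.
\bibitem{Minka} T.~Minka. Expectation propagation for approximate Bayesian inference. \emph{UAI}, 2001.
\bibitem{OH} M.~Opper, D.~Haussler. Calculation of the learning curve of Bayes optimal classification algorithm for learning a perceptron with noise. \emph{COLT}, 1991.
\bibitem{OW00} M.~Opper, O.~Winther. Gaussian processes for classification: Mean-field algorithms. \emph{Neural Comput.} 12, 2000.
\bibitem{OW05} M.~Opper, O.~Winther. Expectation consistent approximate inference. \emph{JMLR} 6, 2005.
\bibitem{SRF} P.~Schniter, S.~Rangan, A.~K.~Fletcher. Vector approximate message passing for the generalized linear model. \emph{Asilomar Conference}, 2016.
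\bibitem{TTS} K.~Takanami, T.~Takahashi, A.~Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv:2501.16226.
\bibitem{Tho} A.~C.~Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} 14, 1963.
\bibitem{WZF} T.~Wang, X.~Zhong, Z.~Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{WHLFM} G.~G.~Wen, H.~Hu, Y.~M.~Lu, Z.~Fan, T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.
\bibitem{XS} F.~Xiao, D.~T.~M.~Slock. Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements. arXiv:2606.04531.
\end{thebibliography}}

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{An Enlarged Family of Observation Models}\label{app:family}

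The proof of Theorem~\ref{thm:main} runs retraining along a path of models. The path starts with no information, passes through the actual data, and ends with nearly full information. We therefore prove Theorem~\ref{thm:SE} and Proposition~\ref{pro:fixed} in a larger family.

Fix $c\in\R$, and let $\tilde y_i$ be $\sign(z_i-c)$ flipped independently with probability $\frac14$. For $\lambda,\epsilon\in[0,1]$ and $s\ge0$, sample $i$ reveals $O_i=(U_i,o_i)$. Here $U_i=sz_i+\sqrt s\,\xi_{i1}$. The vector $o_i\in\{-1,0,1\}^2$ is $(\hy_i,\tilde y_i)$ with its entries kept independently with probabilities $\lambda$ and $\epsilon$, and otherwise replaced by $0$. The original model is $(\lambda,\epsilon,s)=(1,0,0)$.

We generate all the noise at sample $i$ from an independent vector $\xi_i\sim\N(0,I_6)$. Coordinates $2$ to $5$ produce $\hy_i$, $\tilde y_i$ and the two erasures, by comparing $\Phi(\xi_{il})$ with the relevant probability. Coordinate $6$ is spare. All constants below are uniform in $i,c,\lambda,\epsilon$.

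\medskip\noindent{\bf Scalar quantities.} Drop the index $i$, generate $O$ from $(Z,\xi)$ in the scalar model, and put $q=1-V$ and $u=q/V$. With $p(O\mid\omega)$ the likelihood of $O$ when $Z\sim\N(\omega,V)$, define
\[
g(\omega,O)=\partial_\omega\log p(O\mid\omega),\quad F(V)=\E g^2,\quad J(V)=I(Z;O\mid\Omega),\quad \sa(u)=\frac{F}{1-VF}.
\]
The usual score identities give
\begin{equation}\label{eq:score}
\E[g\mid\Omega]=0,\qquad\E\partial_\omega g=-F,\qquad \E[Z-\Omega\mid\Omega,O]=Vg .
\end{equation}
Hence $\E\Var(Z\mid\Omega,O)=V-V^2F=1/(1+u+\sa(u))$. A superscript $\circ$ denotes these quantities at $s=0$. Conditioning on $U$ replaces $(\omega,V)$ by $\tilde\omega=(\omega+VU)/(1+sV)$ and $\tilde V=V/(1+sV)$. Therefore
\begin{equation}\label{eq:shift}
g=\frac{U-s\omega+g^\circ(\tilde\omega,o;\tilde V)}{1+sV},\quad \sa(u)=s+\sa^\circ(u+s),\quad J(V)=\tfrac12\log(1+sV)+J^\circ(\tilde V).
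\end{equation}

\begin{lemma}\label{lem:scalar}
We have $J'(V)=F(V)/2$. For a constant $C=C(p_0)$,
\[
1-VF^\circ\ge\frac1C,\qquad 0\le(\sa^\circ)'(u)\le\frac{C}{\sqrt{1+u}},\qquad \sa^\circ(u)\le C\sqrt{1+u},\qquad J^\circ(V)\le C\sqrt V .
\]
For $V$ bounded below, $g^\circ$ and each of its derivatives in $(\omega,V)$ are bounded.
\end{lemma}

\begin{proof}
The likelihood of $o$ given $Z=z$ is the probability of the erasure pattern times a function $L(z)$. This function takes values in $[p_0/4,1]$ and has total variation at most $2$, and $g^\circ=L_V'/L_V$. Writing derivatives of $L_V$ as convolutions with $\de L$ gives, for $k\ge1$,
\[
\sup|L_V^{(k)}|\le C_kV^{-k/2},\qquad \E|L_V^{(k)}(\Omega)|\le C_kV^{-(k-1)/2}.
\]
Together with $\partial_VL_V=L_V''/2$, this proves the last claim. It also gives $F^\circ\le CV^{-1/2}$ and $\E(\partial_\omega g^\circ)^2\le CV^{-3/2}$.

Realize $\Omega$ as a Brownian motion at time $q$. Then $L_V(\Omega)$ and $L_V'(\Omega)$ are martingales in $q$. It\^o's formula, applied to $L_V\log L_V$ and $(L_V')^2/L_V$ and summed over $o$, gives
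\[
\frac{\de J^\circ}{\de V}=\frac{F^\circ}{2},\qquad \frac{\de F^\circ}{\de q}=\E(\partial_\omega g^\circ)^2 .
\]
Martingale convergence gives $J^\circ(0+)=0$, so $J^\circ\le C\sqrt V$. The identity $J'=F/2$ follows from \eqref{eq:shift}.

Next, $1-VF^\circ=\E\Var(G\mid\Omega,o)$ is at least the error of the best nine-level quantizer of $G$, which is a positive constant. Finally, $(\sa^\circ)'(u)=V^2\Var(\partial_\omega g^\circ)/(1-VF^\circ)^2$. The remaining bounds follow.
\end{proof}

\noindent{\bf The linear step.} Put $u_i(a)=1/V_i(a)-1$. The Sherman--Morrison formula gives $V_i(a)=\x_i^\sT(I+\sum_{j\ne i}a_j\x_j\x_j^\sT)^{-1}\x_i$, so
\[
1+u_i(a)=\min\Big\{|\bm\theta|^2+\sum_{j\ne i}a_j(\x_j^\sT\bm\theta)^2:\ \x_i^\sT\bm\theta=1\Big\}.
\]
Thus $u_i$ is non-decreasing and concave, with $u_i(0)=0$. Concavity and the choice $\bm\theta=\x_i$ give
\begin{equation}\label{eq:linear}
u_i(\gamma a)\le\gamma\, u_i(a)\quad(\gamma\ge1),\qquad 0\le u_i(a)\le\kappa\|a\|_\infty .
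\end{equation}
Also $\sum_j\partial_{a_j}u_i\le\kappa(1+u_i)$, so $u_i$ is Lipschitz for $\|\cdot\|_\infty$ on bounded sets.

\medskip\noindent{\bf Retraining.} Define the map $T$ by $T(a)_i=\sa_i(u_i(a))$. In the enlarged model we set $V^0=\mathbf 1$, $a^0=T(0)$, $V_i^{t+1}=V_i(a^t)$ and $a^{t+1}=T(a^t)$. Starting from $\omega^0=0$, we iterate
\begin{equation}\label{eq:general}
b_i^t=a_i^t\omega_i^t+(1+a_i^tV_i^t)\,g_i(\omega_i^t,O_i;V_i^t),\qquad \omega^{t+1}=M_tb^t .
\end{equation}
Here $M_t=(I-A\Delta)^{-1}(S-\Delta)$, with $A=\diag(a^t)$, $S=S(a^t)$, and $\Delta$ the diagonal part of $S$. In the original model $b_i^t=a_i^tr_i^t$, so \eqref{eq:general} is \eqref{eq:agg}--\eqref{eq:loo}.

By Lemma~\ref{lem:scalar} and \eqref{eq:linear}, $T(a)_i\le s+C\sqrt{1+s+\kappa\|a\|_\infty}$. Hence, for some $C_1=C_1(\kappa,p_0)$, the cube
\[
\mathcal K=[0,C_1(1+s)]^n
\]
is mapped into itself and contains every fixed point of $T$. For bounded $s$, it follows that the $V_i^t$ are bounded below and that $a^t$ is admissible. The norm $\|M_t\|$ is bounded because $(1-a_iS_{ii})^{-1}=1+a_iV_i(a)$.

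\section{Proof of Theorem~\ref{thm:SE}}\label{app:SE}

Fix $(\lambda,\epsilon,s,c)$. With the scalar model of sample $i$ taken at $V=V_i^t$, we prove that
\begin{equation}\label{eq:SEgeneral}
\frac1n\sum_iW_2\big({\rm Law}(z_i,\omega_i^t,\xi_i),\ {\rm Law}(Z,\Omega,\xi)\big)^2\to0 .
\end{equation}
The pair $(z_i,\xi_i)$ has exactly the law of $(Z,\xi)$. Since the links are monotone and bounded, mollification approximates $\hy_i$, $\tilde y_i$ and $o_i$ within $\delta$ in $L^2$ by smooth functions of this pair. Their first two derivatives are bounded by a constant $C_\delta$, uniformly in $i$. So \eqref{eq:SEgeneral} remains true when these variables are appended, and in particular it implies the theorem.

\subsection{Two tools}

Let $\zeta$ be a standard Gaussian vector of any dimension. In this appendix, ``bounded'' and ``Lipschitz'' mean uniformly in $n$. We use the Gaussian Poincar\'e inequalities $\E|f-\E f|^k\le C\E|\nabla f|^k$ for $k=2,4$. We also use Chatterjee's second order Poincar\'e inequality \cite[Theorem~2.2]{Cha}: if $f$ is $C^2$ and Lipschitz, and $f(\zeta)$ has variance $\sigma^2>0$, then
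\[
d_{\rm TV}\big(f(\zeta),\N(\E f,\sigma^2)\big)\le\frac{2\sqrt5}{\sigma^2}\big(\E|\nabla f|^4\big)^{1/4}\big(\E\|\nabla^2f\|^4\big)^{1/4}.
\]
Apply this to linear combinations, along subsequences on which the covariances converge. Since Lipschitz functions of $\zeta$ have sub-Gaussian tails, we obtain:
\begin{quote}
(CLT) If $f_1,\dots,f_k$ are $C^2$ and Lipschitz, and $\E\|\nabla^2f_l\|^4\to0$ for each $l$, then $(f_l(\zeta))_{l\le k}$ is at $W_2$ distance $o(1)$ from the Gaussian vector with the same mean and covariance.
\end{quote}

Call a sequence of possibly random $n\times n$ matrices $W$ \emph{flat} if $\|W\|$ is bounded and $\E\sum_{i,j}W_{ij}^4=o(n)$. Given the norm bound, this is equivalent to $\sum_i\E\max_jW_{ij}^2=o(n)$. Flatness is preserved by sums, transposes, expectations, multiplication by bounded diagonal matrices, and bounded perturbations of Frobenius norm $o(\sqrt n)$. By Assumption~\ref{ass}, the matrices $K-I$, $S-\Delta$ and $M_t$ are flat.

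A product of flat matrices need not be flat. The next lemma shows that centered random diagonal factors restore flatness. It takes the place of randomness in the design.

\begin{lemma}\label{lem:words}
Let $B_0,\dots,B_k$ be deterministic and flat. Let $D_1,\dots,D_k$ be bounded diagonal matrices whose diagonals are Lipschitz functions of $\zeta$, with $\|\E D_l\|_F^2=o(n)$. Then $W=B_0D_1B_1\cdots D_kB_k$ is flat.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. For each $l$, write $W=L_lD_lR_l$. The prefix $L_l$ is flat by induction. The product rule gives
\[
|\nabla W_{ij}|^2\le C\sum_l\gamma_{ij}^l,\qquad \gamma_{ij}^l=\sum_m(L_l)_{im}^2(R_l)_{mj}^2 .
\]
We have $\gamma_{ij}^l\le C\max_m(L_l)_{im}^2$ and $\sum_j\gamma_{ij}^l\le C$. Hence $\E\sum_{i,j}|\nabla W_{ij}|^4=o(n)$, and $W-\E W$ is flat by the Poincar\'e inequality.

It remains to bound $\E W$. By cyclicity of the trace,
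\[
\|\E W\|_F^2=\E\tr(D_1N),\qquad N=B_1D_2\cdots D_kB_k\,(\E W)^\sT B_0 .
\]
If $k=1$, then $N$ is deterministic. Otherwise the prefixes $B_1D_2\cdots B_{l-1}$ are flat by induction, and the same gradient bound gives $\sum_i\Var(N_{ii})=o(n)$. In both cases,
\[
\E\tr(D_1N)=\sum_i\E(D_1)_{ii}\,\E N_{ii}+o(n)=o(n).\qedhere
\]
\end{proof}

\subsection{Reduction to smooth updates}

Write $b_i^t=a_i^tz_i+e_i^t(\omega_i^t,z_i,\xi_i)$. In the scalar model, $e=(1+aV)\big(g-F\cdot(Z-\Omega)\big)$. So \eqref{eq:score} gives
\[
\E e=\E\partial_\omega e=\E[e\,(Z-\Omega)]=0,\qquad\E e^2=a .
\]
The function $e$ is Lipschitz in $\omega$, but it is discontinuous in $(z,\xi)$ through $o$.

Extend $g^\circ$ to $o\in[-1,1]^2$ by polynomial interpolation. Let $\tilde e$ be $e$ with $o$ replaced by its smooth $\delta$-approximation $o^\delta\in[-1,1]^2$. Then $\E\tilde e$, $\E\partial_\omega\tilde e$ and $\E\partial_z\tilde e=\E[\tilde e\,(Z-\Omega)]/V$ are all $O(\delta)$. Subtract from $\tilde e$ the affine function of $(\omega,z)$ that makes these three expectations vanish. Then add $\delta\xi_6$, and rescale the result to have second moment $a$. Before rescaling, its $L^2$ norm is at least $\delta$ and within $C\delta$ of $\sqrt a$. The resulting function $e^\delta$ thus has first and second derivatives bounded by $C_\delta$, and in the scalar model
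\begin{equation}\label{eq:orth}
\E e^\delta=\E\partial_\omega e^\delta=\E\partial_ze^\delta=0,\qquad\E(e^\delta)^2=a,\qquad\E(e^\delta-\tilde e)^2\le C\delta^2 .
\end{equation}

Let $\omega^{\delta,t}$ be the iterates obtained with $e^\delta$ in place of $e$, and with the same $a^t$ and $M_t$. Suppose \eqref{eq:SEgeneral} holds for them. Coordinatewise,
\[
|e(\omega,z,\xi)-e^\delta(\omega^\delta,z,\xi)|\le C|\omega-\omega^\delta|+C|o-o^\delta|+|(\tilde e-e^\delta)(\omega^\delta,z,\xi)| .
\]
The last term is a Lipschitz function, so its averaged second moment is asymptotically at most $C\delta^2$. Induction gives $\limsup_n\frac1n\E|\omega^t-\omega^{\delta,t}|^2\le C_t\delta^2$, with $C_t$ independent of $\delta$. Letting $\delta\to0$ proves \eqref{eq:SEgeneral}.

It therefore suffices to treat the smooth iteration. We fix $\delta$ and drop it from the notation.

\subsection{Induction over the rounds}

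Write $z=K^{1/2}\zeta_0$ and $\zeta=(\zeta_0,\xi)$. Each $\omega^t$ and $e^t$ is a $C^2$ Lipschitz function of $\zeta$. By the Poincar\'e inequality, all covariance matrices below have bounded operator norm. We prove the following by induction on $t$, where $\xi_{\cdot l}=(\xi_{il})_{i\le n}$.
\begin{enumerate}
\item[(H1)] $\sum_i\E\|\nabla^2\omega_i^t\|^4=o(n)$ and $|\E\omega^t|^2=o(n)$.
\item[(H2)] The matrices $\Cov(\omega^t)-\diag(\mathbf 1-V^t)$, $\ \Cov(\omega^t,z)-\diag(\mathbf 1-V^t)$ and $\Cov(\omega^t,\xi_{\cdot l})$ are flat.
\end{enumerate}
Given (H1) and (H2), Markov's inequality provides a set of $n-o(n)$ \emph{good} indices. On this set, the individual terms in (H1) tend to zero uniformly. So do the row and column maxima of $K-I$ and of the matrices in (H2). By (CLT), uniformly over good $i\ne j$, the vector $(z_i,\omega_i^t,\xi_i)$ approaches its scalar law and is asymptotically independent of $(z_j,\omega_j^t,\xi_j)$. The other indices contribute $o(n)$ to sums of second moments. Thus (H1) and (H2) imply \eqref{eq:SEgeneral}.

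Both statements are trivial at $t=0$. Assume that they hold up to round $t$.

\medskip\noindent\emph{Step 1: flat combinations of residuals are nearly Gaussian.} For $k\le t$, let $D_k=\diag(\partial_\omega e_i^k)$. By \eqref{eq:SEgeneral} at round $k$ and \eqref{eq:orth}, $\|\E D_k\|_F^2=o(n)$. Let $B$ be deterministic and flat, and put $v=Be^t$. By Lemma~\ref{lem:words}, the matrices
\[
P_t=B,\qquad P_k=BD_tM_{t-1}\cdots D_{k+1}M_k\quad(k<t)
\]
are flat. Let $\mathsf J_{kj}$ be the Jacobian of $(\omega_j^k,z_j,\xi_j)$ with respect to $\zeta$. Let $\mathsf H_{kj}$ be the Hessian of $e_j^k$ in its own arguments. The chain rule gives
\[
\nabla^2v_i=\sum_{k\le t}\sum_j(P_k)_{ij}\,\mathsf J_{kj}^\sT\mathsf H_{kj}\mathsf J_{kj},\qquad
\frac{\partial v}{\partial\xi_{\cdot l}}=\sum_{k\le t}P_k\diag(\partial_{\xi_l}e_j^k).
\]
Since $\sum_j|\mathsf J_{kj}w|^2\le C|w|^2$ for every $w$, we get $\|\nabla^2v_i\|\le C\sum_k\max_j|(P_k)_{ij}|$. Hence $\sum_i\E\|\nabla^2v_i\|^4=o(n)$. Gaussian integration by parts shows that $\Cov(v,\xi_{\cdot l})=\E[\partial v/\partial\xi_{\cdot l}]$ is flat.

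Now $\omega^{t+1}=M_tAz+M_te^t$, and $|\E e^t|^2=o(n)$ by \eqref{eq:orth}. Taking $B=M_t$ proves (H1) and the last part of (H2) at round $t+1$.

\medskip\noindent\emph{Step 2: the residuals have the covariance of fresh noise.} We claim that
\begin{equation}\label{eq:fresh}
\|\Cov(e^t,z)\|_F^2=o(n),\qquad\|\Cov(e^t)-A\|_F^2=o(n).
\end{equation}
Let $B$ be deterministic. Take either $v=Bz$ with $B$ bounded, or $v=Be^t$ with $B$ flat. By Step 1 and (CLT), for all but $o(n)$ indices $j$ the vector $(z_j,\omega_j^t,v_j,\xi_j)$ is asymptotically Gaussian, with $\xi_j$ independent of the other three entries. For such a Gaussian vector, Stein's lemma and \eqref{eq:orth} give
\[
\Cov(e_j^t,v_j)=\Cov(v_j,\omega_j^t)\,\E\partial_\omega e_j^t+\Cov(v_j,z_j)\,\E\partial_ze_j^t=0 .
\]
For the actual iterates, therefore, $\sum_j\Cov(e_j^t,v_j)=o(n)$.

With $v=Bz$ and $B=\Cov(e^t,z)$, this sum equals $\|B\|_F^2$. This proves the first claim.

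For the second, let $B$ be the off-diagonal part of $\Cov(e^t)$. Asymptotic independence gives $B_{ij}\to0$ uniformly over good pairs. The other rows and columns contribute $o(n)$ to $\|B\|_F^2$, because $\|B\|$ is bounded. So $B$ is flat, and the choice $v=Be^t$ gives $\|B\|_F^2=o(n)$. Finally, $\Var(e_j^t)-a_j^t\to0$ on good indices by \eqref{eq:orth}. This proves \eqref{eq:fresh}.

\medskip\noindent\emph{Step 3: the next covariance.} Write $\approx$ for equality up to $o(\sqrt n)$ in Frobenius norm. By \eqref{eq:fresh}, $\Cov(b^t,z)\approx AK$ and $\Cov(b^t)\approx AKA+A$. Put $\Gamma=(I-A\Delta)^{-1}$. Using $SAK=KAS=K-S$, we obtain
\begin{align*}
\Cov(\omega^{t+1},z)&\approx\Gamma\,(K-S-\Delta AK),\\
\Cov(\omega^{t+1})&\approx\Gamma\,\big(K-S-KA\Delta-\Delta AK+\Delta(AKA+A)\Delta\big)\,\Gamma .
\end{align*}
The off-diagonal parts of both right-hand sides are flat, because those of $K$ and $S$ are. Since $K_{ii}=1$, both have $i$th diagonal entry $1-S_{ii}/(1-a_i^tS_{ii})=1-V_i^{t+1}$. This proves (H2) and completes the induction.\qed

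\section{Proof of Proposition~\ref{pro:fixed}}\label{app:fixed}

By \eqref{eq:linear}, the signal-to-noise ratios $u_i$ grow at most linearly in the weights. We show that the weights grow strictly sublinearly in $u_i$. The key is the following lemma, where the shape of the link is used.

\begin{lemma}\label{lem:sigmoid}
Let $h$ be sigmoidal, let $0<p<\frac12$, and suppose $m=(1-2p)(2h-1)\not\equiv0$. Let $F$ be as in \eqref{eq:g}. Put $\chi=VF(V)$ and $\Lambda=q\,\frac{\de}{\de q}\log\chi$, where $q=1-V$. For every $u=q/V>0$,
\[
\Lambda\le\bar\Lambda(u):=\frac{\sqrt{u^2+4u}-u}{4}<\frac12,\qquad
\chi\le\bar\chi(u):=\frac2\pi\,\prob\Big(|G|\le\frac{(\pi/2)^{3/2}}{\sqrt u}\Big).
\]
Moreover, $\bar\Lambda(u)+\bar\chi(u)<1$.
\end{lemma}

\begin{proof}
Within this proof, write $m$ for $m_V$, and let primes denote $\partial_\omega$. Set
\[
\psi=\frac{m'^2}{1-m^2},\qquad\mu=-\frac{m''}{m'},\qquad\nu=\frac{mm'}{1-m^2}.
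\]
Then $F=\E\psi(\Omega)$. We write $\langle f\rangle=\E[f\psi(\Omega)]/F$.

\emph{Pointwise bounds.} The measure $\de h$ is an atom at $0$ plus a mixture of uniform measures on symmetric intervals. So $m'$ is positive, even, and non-increasing on $[0,\infty)$. Thus $\mu$ and $\nu$ are odd, and non-negative on $[0,\infty)$.

The convolution of a positive measure with $\N(0,V)$ has second logarithmic derivative at least $-1/V$. Apply this to $m'$ and to $1-m$. With $\gamma=m'/(1-m)$, we get
\[
\mu'\le1/V,\qquad \gamma'=\gamma(\gamma-\mu)\le1/V .
\]
For $\omega\ge0$ we have $\mu\ge0$, so the second bound implies $\gamma-\mu\le V^{-1/2}$. Also $2\nu=2m\gamma/(1+m)\le\gamma$. By symmetry,
\begin{equation}\label{eq:pointwise}
\omega(2\nu-\mu)\le|\omega|/\sqrt V\qquad\text{for all }\omega .
\end{equation}

\emph{The bound on $\Lambda$.} Direct differentiation, using $\partial_Vm=m''/2$, gives $\psi'/\psi=2(\nu-\mu)$ and $\partial_V\log\psi=\mu^2-\mu'-\mu\nu$. Therefore
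\[
\frac{\de\log F}{\de q}=\frac{\langle\omega(\nu-\mu)\rangle}{q}+\langle\mu'\rangle+\langle\mu(\nu-\mu)\rangle .
\]
Gaussian integration by parts gives $\langle f'\rangle+2\langle f(\nu-\mu)\rangle=\langle\omega f\rangle/q$. We use it for $f=\mu$ and $f=\omega$. This is justified because $f\psi$ and its derivative grow at most linearly. With $\Theta=\langle\omega(2\nu-\mu)\rangle$, the two choices give
\[
\frac{\de\log F}{\de q}=\frac{\langle\mu'\rangle}{2}+\frac{\Theta}{2q},\qquad
\frac{\langle\omega^2\rangle}{q}=1+\Theta-\langle\omega\mu\rangle\le1+\Theta .
\]
By \eqref{eq:pointwise} and the Cauchy--Schwarz inequality, $\Theta\le\sqrt{\langle\omega^2\rangle/V}\le\sqrt{u(1+\Theta)}$. Hence $\Theta\le(u+\sqrt{u^2+4u})/2$. Since $\langle\mu'\rangle\le1/V$,
\[
\Lambda=q\,\frac{\de\log F}{\de q}-u\le\frac{\Theta-u}{2}\le\bar\Lambda(u).
\]

\emph{The bound on $\chi$.} Fix $\omega$ and write $m(\omega)=2\Phi(x)-1$. Among functions of $G$ with values in $[-1,1]$ and this mean, a threshold function has the largest covariance with $G$. So $\sqrt V\,m'\le2\phi(x)$. Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$. Together these bounds give $\psi\le k^2$, where $k=\sqrt{2/(\pi V)}$.

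Since $\sqrt\psi=(\arcsin m)'$ has integral at most $\pi$, we also have $\int\psi\le\pi k$. The density of $\Omega$ decreases in $|\omega|$, so $\E\psi(\Omega)\le k^2\,\prob(|\Omega|\le\pi/(2k))$. This is $\chi\le\bar\chi(u)$. Bounding $\phi$ by $\phi(0)$ also shows that $\bar\chi(u)\le u^{-1/2}$.

\emph{The sum.} The function $\bar\Lambda$ increases and $\bar\chi$ decreases. For $u\le\frac32$, their sum is at most $0.344+0.637$. For $\frac32\le u\le4$, it is at most $0.415+0.573$, because $\prob(|G|\le1.61)<0.9$. For $u\ge4$, we have $\bar\Lambda<\frac12$ and $\bar\chi\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:elastic}
There are $\eta\in(0,\frac12]$ and $\rho\in[\frac12,1)$, depending only on $(\kappa,p_0)$, such that
\[
0\le u\,\sa_i'(u)\le\rho\,\sa_i(u)\qquad\text{whenever }\ \epsilon\le\eta\min(s,1)\ \text{ and }\ 0\le u\le\kappa C_1(1+s).
\]
\end{lemma}

\begin{proof}
The lower bound is in Lemma~\ref{lem:scalar}. That lemma also gives $u\,\sa_i'(u)\le C\sqrt{1+s}$, while $\sa_i(u)\ge s$. This settles the case $s\ge s_0$, for a constant $s_0$ independent of $\eta$.

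For $s\le s_0$, the number $u+s$ lies in a bounded interval. Let $\sa_0$ denote $\sa_i^\circ$ at $\epsilon=0$. Then $\sa_0(u)=(1+u)\lambda\chi/(1-\lambda\chi)$. Unless $\sa_0\equiv0$, Lemma~\ref{lem:sigmoid} gives
\[
\frac{u\,\sa_0'(u)}{\sa_0(u)}=q+\frac{V\Lambda}{1-\lambda\chi}\le q+V\,\frac{\bar\Lambda(u)}{1-\bar\chi(u)}<1 .
\]
The upper bound extends continuously to $u=0$. On our interval it is therefore at most some $\rho\in[\frac12,1)$.

The function $F^\circ$ is affine in $\epsilon$. So $\sa_i^\circ-\sa_0$ and its derivative are $O(\epsilon)$ on this interval. By \eqref{eq:shift},
\[
u\,\sa_i'(u)\le(u+s)(\sa_i^\circ)'(u+s)\le\rho\,\sa_i^\circ(u+s)+C\epsilon .
\]
This is at most $\rho\,\sa_i(u)$ once $C\eta\le\frac12$.
\end{proof}

\noindent{\bf Contraction.} Assume $\epsilon\le\eta\min(s,1)$. Each $\sa_i$ is either identically zero or everywhere positive. Consider the points of $\mathcal K$ whose positive coordinates are exactly those of the second kind. They form a complete space under Thompson's metric \cite{Tho}, $\mathsf d(a,a')=\max_i|\log(a_i/a_i')|$, where the maximum is over those coordinates.

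If $a\le\gamma a'$ with $\gamma\ge1$, then $u_i(a)\le\gamma u_i(a')$ by \eqref{eq:linear}. Lemma~\ref{lem:elastic} then gives $T(a)\le\gamma^\rho T(a')$. So $T$ is a $\rho$-contraction, and it has a unique fixed point $a^*$.

To make the rate uniform in $n$, we bound the diameter of $T(\mathcal K)$. We have $m_{i,V}'\le m_{i,V}'(0)\le m_{i,1}'(0)/\sqrt V$. So the function $F_i$ in \eqref{eq:g} satisfies $F_i(V)\le CF_i(1)/V$. For bounded $s$ and $a\in\mathcal K$, this and $\epsilon\le\min(s,\frac12)$ give
\[
s+\tfrac12\lambda F_i(1)\le T(a)_i\le C\big(s+\lambda F_i(1)\big).
\]
The diameter is thus bounded. Uniformly in $n$ and over bounded $s$, we conclude that
\begin{equation}\label{eq:rate}
\|a^t-a^*\|_\infty+\|V^t-V^*\|_\infty\le C\rho^t .
\end{equation}
Since $T$ is monotone and $a^0=T(0)$, the weights are non-decreasing in $t$ and the $V_i^t$ are non-increasing. The case $(\lambda,\epsilon,s)=(1,0,0)$ is the proposition.\qed

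\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The derivative of the mutual information along our path is an optimal prediction loss, so retraining bounds it from above. We show that this upper bound integrates to the correct total. It must then be tight.

Fix $c$, and consider the path
\[
\lambda=\min(\tau,1),\qquad s=(\tau-1)_+,\qquad\epsilon=\eta\min(s,1),\qquad\tau\ge0 .
\]
The actual data correspond to $\tau=1$. Let $\mathcal I(\tau)=I(\bbeta;O)$. Let $\cP(\tau)$ be \eqref{eq:P} at the fixed point $(a^*(\tau),V^*(\tau))$, with $J_i$ taken from the model at $\tau$.

\medskip\noindent\emph{Step 1: the derivative of the potential.} For fixed $t$, the iterates $a^t(\tau)$ and $V^t(\tau)$ are locally Lipschitz in $\tau$ for $\|\cdot\|_\infty$, uniformly in $n$. By \eqref{eq:rate}, the fixed point is continuous in $\tau$, uniformly in $n$. For $\tau\notin\{0,1\}$ it is also locally Lipschitz. Indeed, there the set of positive coordinates is locally constant, and the contraction $T$ is locally Lipschitz in $\tau$ for the metric $\mathsf d$.

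The partial derivatives of \eqref{eq:P} are
\[
2\,\partial_{a_i}\cP=S_{ii}(a)-\frac{V_i}{1+a_iV_i},\qquad 2\,\partial_{V_i}\cP=F_i(V_i)-\frac{a_i}{1+a_iV_i}.
\]
Both vanish at the fixed point, and $\cP(0)=0$. Writing $\ell_i(V,\tau)$ for the right derivative of $J_i(V)$ in $\tau$, we obtain
\begin{equation}\label{eq:envelope}
\cP(\tau)=\int_0^\tau\sum_i\ell_i\big(V_i^*(\tau'),\tau'\big)\,\de\tau' .
\end{equation}

We compute $\ell_i$ from two standard identities. The derivative of a mutual information in the probability of keeping an observation is the conditional information of that observation given the others. The derivative in a Gaussian signal-to-noise ratio is half the minimum mean squared error \cite{GSV}. Thus
\begin{equation}\label{eq:ell}
\ell_i=\begin{cases}
H(\hY\mid\Omega)-H(\hY\mid Z),&\tau<1,\\[2pt]
\frac12\E\Var(Z\mid\Omega,O)+\eta\,\mathbf 1(\tau<2)\big[H(\tilde Y\mid\Omega,U,\hY)-H(\tilde Y\mid Z)\big],&\tau\ge1 .
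\end{cases}
\end{equation}
These functions are bounded. By \eqref{eq:shift} and the derivative bounds in the proof of Lemma~\ref{lem:scalar}, they are uniformly Lipschitz in $(V,\tau)$ between the break points $\tau=1,2$, for $V$ bounded below and $\tau$ bounded.

\medskip\noindent\emph{Step 2: retraining bounds the derivative of the information.} For $\tau\notin\{0,1,2\}$, the same two identities give
\begin{equation}\label{eq:Iprime}
\mathcal I'(\tau)=\sum_i\begin{cases}
H(\hy_i\mid O^{-})-H(\hy_i\mid z_i),&\tau<1,\\[2pt]
\frac12\E\Var(z_i\mid O)+\eta\,\mathbf 1(\tau<2)\big[H(\tilde y_i\mid O^{-})-H(\tilde y_i\mid z_i)\big],&\tau>1 .
\end{cases}
\end{equation}
Here $O^-$ is $O$ without the entry that would hold the label being predicted. That entry is erased with positive probability, independently of everything else. So conditioning on $O^-$ is the same as conditioning on $O$ on the event of this erasure.

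A conditional entropy is at most the logarithmic loss of any predictor. A mean conditional variance is at most the squared loss of any estimator. Run \eqref{eq:general} for $t$ rounds, and use the Bayes rules of the scalar model with $\omega_i^t$ in place of $\Omega$. By \eqref{eq:SEgeneral}, which includes the erasure variables,
\[
\mathcal I'(\tau)\le\sum_i\ell_i\big(V_i^t(\tau),\tau\big)+o(n).
\]
Divide by $n$, let $n\to\infty$, and then let $t\to\infty$ using \eqref{eq:rate}. Put $\delta_n(\tau)=(\cP(\tau)-\mathcal I(\tau))/n$. By \eqref{eq:envelope} and Fatou's lemma,
\begin{equation}\label{eq:monotone}
\liminf_{n\to\infty}\big(\delta_n(\tau_2)-\delta_n(\tau_1)\big)\ge0\qquad\text{for all }0\le\tau_1<\tau_2 .
\end{equation}

\medskip\noindent\emph{Step 3: the endpoints agree.} Clearly $\delta_n(0)=0$. Now let $s\ge1$. The Gaussian observations alone give $\mathcal I(\tau)\ge\frac12\log\det(I+sK)$.

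Since $a^*\in\mathcal K$, Lemma~\ref{lem:scalar} gives $s\le a_i^*\le s+C\sqrt s$. Hence
\[
\log\det(I+A^*K)\le\log\det(I+sK)+Cn/\sqrt s .
\]
By \eqref{eq:shift} and $\tilde V\le1/s$, we also have $J_i(V_i^*)-\frac12\log(1+a_i^*V_i^*)\le J_i^\circ(\tilde V_i^*)\le C/\sqrt s$. So $\delta_n(1+s)\le C/\sqrt s$, with $C$ independent of $s$.

Apply \eqref{eq:monotone} on $[0,\tau]$ and on $[\tau,1+s]$, and let $s\to\infty$. This gives
\begin{equation}\label{eq:area}
\mathcal I(\tau)=\cP(\tau)+o(n)\qquad\text{for every }\tau\ge0 .
\end{equation}
At $\tau=1$, this is the mutual information formula in (iii).

\medskip\noindent\emph{Step 4: the posterior marginals.} Define the optimal loss on the actual data,
\[
\cL^*=\sum_i\Big(\tfrac12\E\Var(z_i\mid\hy)+\eta\big[H(\tilde y_i\mid\hy)-H(\tilde y_i\mid z_i)\big]\Big).
\]
Let $\cL^t$ be the corresponding loss when $z_i$ and $\tilde y_i$ are predicted from $Q_i^t$. By \eqref{eq:SEgeneral} and \eqref{eq:rate},
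\[
\cL^t=\sum_i\ell_i(V_i^t,1)+o(n)\le\sum_i\ell_i(V_i^*,1)+Cn\rho^t+o(n).
\]
For $1<\tau<2$, both $O$ and $O^-$ in \eqref{eq:Iprime} contain $\hy$. So $\mathcal I'(\tau)\le\cL^*$ there. By \eqref{eq:area}, for each $\sigma\in(0,1)$,
\[
\cL^*\ge\frac{\mathcal I(1+\sigma)-\mathcal I(1)}{\sigma}=\frac{\cP(1+\sigma)-\cP(1)}{\sigma}+o(n).
\]
Let $\sigma\to0$ after $n\to\infty$. By \eqref{eq:envelope} and the uniform continuity from Step 1, $\cL^*\ge\sum_i\ell_i(V_i^*,1)-o(n)$. Therefore
\[
\limsup_{n\to\infty}\,(\cL^t-\cL^*)/n\le C\rho^t .
\]

Put $d_i(c)=\prob(z_i\le c\mid\hy)-Q_i^t((-\infty,c])$. The true and the estimated probabilities that $\tilde y_i=1$ differ by $|d_i(c)|/2$. By Pinsker's inequality, the excess logarithmic loss at sample $i$ is at least $\frac12\E d_i(c)^2$. The excess squared loss is non-negative. Hence
\[
\limsup_{n\to\infty}\frac1n\sum_i\E d_i(c)^2\le C\rho^t,
\]
with $C$ independent of $c$.

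The density of $Q_i^t$ is bounded by a constant. For $\delta\le1$, take a grid of mesh at most $\delta$ on $[-1/\delta,1/\delta]$, with $O(\delta^{-2})$ points including the endpoints. Monotonicity of distribution functions gives
\[
\sup_c|d_i(c)|\le\max_{c\in\text{grid}}|d_i(c)|+C\delta+\prob(|z_i|\ge1/\delta\mid\hy).
\]
The averaged expectation of the right side is asymptotically at most $C(\rho^{t/2}/\delta+\delta)$. Choosing $\delta=\rho^{t/4}$ and renaming $\rho^{1/4}$ as $\rho$ proves (i).

\medskip\noindent\emph{Step 5: classification.} Let $\pi_i=\prob(y_i=1\mid\hy)$. Both $\pi_i$ and $\pi_i^t$ are integrals of the function $z\mapsto\prob(y_i=1\mid z_i=z,\hy_i)$, against the posterior and against $Q_i^t$ respectively. This function is monotone with values in $[0,1]$, so $|\pi_i-\pi_i^t|\le\sup_c|d_i(c)|$. The excess error of $y_i^t$ is at most $2\E|\pi_i-\pi_i^t|$, which proves (ii).

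Finally, $P_i^*=\E\min(\pi_i,1-\pi_i)$ is within $\E|\pi_i-\pi_i^t|$ of $\E\min(\pi_i^t,1-\pi_i^t)$. By Theorem~\ref{thm:SE}, the absolute difference between the latter and $R_i(V_i^t)$ tends to zero on average over $i$. The functions $R_i$ are equicontinuous for $V$ bounded below, being expectations of uniformly Lipschitz functions of $(\Omega,V)$. Letting $t\to\infty$ completes (iii).\qed

\section{Proof of Proposition~\ref{pro:examples}}\label{app:examples}

\noindent(\textit{i}) We prove the influence condition uniformly over $a\in[0,R]^n$, for every fixed $R$. By Gaussian concentration, almost surely all $|\tilde\x_i|$ lie between two positive constants for large $n$. Normalizing the features then only rescales the weights, and the rows and columns of $S$, by bounded factors. So we may work with the matrix $X$ whose rows are the $\tilde\x_i$.

For a unit vector $v\in\R^n$, the variable $|X^\sT v|$ is $L/\sqrt n$-Lipschitz in $(\bm g_i)_i$ and has mean at most $\sqrt{L+L^2}$. Concentration and a net of the unit sphere give $\|X\|\le C$ with probability at least $1-e^{-n}$.

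Fix $a$, and let $j\ne i$. By the Sherman--Morrison formula,
\[
|S_{ij}(a)|\le\Big|\tilde\x_i^\sT\Big(I+\sum_{l\ne i}a_l\tilde\x_l\tilde\x_l^\sT\Big)^{-1}\tilde\x_j\Big| .
\]
The vector multiplying $\tilde\x_i$ is independent of it and has norm at most $|\tilde\x_j|$. Hence $\E S_{ij}^4\le C/n^2$, and $\Psi_a(X)=(\sum_{i\ne j}S_{ij}^4)^{1/4}$ has bounded mean.

On the convex set $\{\|X\|\le C\}$, the function $\Psi_a$ is Lipschitz in Frobenius norm with a bounded constant. Gaussian concentration, applied to a Lipschitz extension, gives for each $\delta>0$ and large $n$
\[
\prob\big(\Psi_a>\delta n^{1/4},\ \|X\|\le C\big)\le\exp(-\delta^2n^{3/2}/C).
\]
This allows a union bound over a $\delta$-net of $[0,R]^n$ for $\|\cdot\|_\infty$, which has $e^{O(n)}$ points. To pass from the net to all weights, use
\begin{equation}\label{eq:resolvent}
S(a)-S(a')=S(a)(A'-A)S(a')
\end{equation}
and the bound $\sum_{i,j}B_{ij}^4\le n\|B\|^4$. They give $|\Psi_a-\Psi_{a'}|\le Cn^{1/4}\|a-a'\|_\infty$. The Borel--Cantelli lemma completes the proof.

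\medskip\noindent(\textit{ii}) We show by induction that every admissible $a$ satisfies $|a-\bar a\mathbf 1|^2=o(n)$ for some bounded scalars $\bar a\ge0$. This holds for $a=0$.

Suppose it holds for $a$. Then $\|S(a)-S(\bar a\mathbf 1)\|_F^2=o(n)$ by \eqref{eq:resolvent}. Approximate $x/(1+\bar ax)$ by polynomials, uniformly for $x\in[0,\kappa]$ and bounded $\bar a$. The hypothesis then shows that $S(\bar a\mathbf 1)$ is a multiple of the identity plus a flat matrix. The same is therefore true of $S(a)$, which gives the influence condition for $a$. It also shows that $(V_i(a))_i$ is within $o(\sqrt n)$ of a constant vector. Since all $m_i$ are equal, the next update is again within $o(\sqrt n)$ of a constant vector.\qed

\end{document}
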